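# The Optimal Rate Exponent for Affine and Smooth Systems of Variational Inequalities in $L_p[0,1]$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

We study how fast the system of variational inequalities of Zhu, Chang, and Liu, with inverse-strongly accretive mappings and their range of step sizes, can be solved in an infinite-dimensional space $L_p(\mu)$, $2<p<\infty$. When the mappings and the feasible set are affine, the optimal worst-case residual of a deterministic method after $n$ evaluations has exact order $n^{-(2-2/p)}$. The problem is thus strictly easier than in Hilbert spaces, where the order is $1/n$. Iterations with prescribed coefficients cannot achieve this gain. For nonatomic $\mu$, a strongly convergent algorithm attains the same exponent, up to logarithmic factors, on every sunny nonexpansive retract and for nonlinear mappings that are defined on the whole space and have $(1-2/p)$-Hölder derivatives. In that case only evaluations of the mappings are counted.

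## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $j$, and let $C\subset E$ be nonempty, closed, and convex. Given mappings $A_i:C\to E$ and numbers $\lambda_i>0$, Zhu, Chang, and Liu [1] look for $x_1^*,\dots,x_N^*\in C$ with

$$\langle \lambda_iA_ix_{i+1}^*+x_i^*-x_{i+1}^*,\,j(x-x_i^*)\rangle\ge0,\qquad \forall x\in C,\quad i=1,\dots,N,\tag{1.1}$$

where $x_{N+1}^*=x_1^*$. The case $N=1$ goes back to Aoyama et al. [2]. The case $N=2$ was treated by Ceng et al. [3] in Hilbert spaces and by Yao et al. [4] in Banach spaces.

In [1], the space is uniformly convex and 2-uniformly smooth with constant $K$, the basic example being $L_p$ with $p\ge2$. There is a sunny nonexpansive retraction $\Pi_C$ onto $C$, each $A_i$ is $\gamma_i$-inverse-strongly accretive, and $\lambda_i<\gamma_i/K^2$. The first components of the solutions of (1.1) then form the fixed point set $\Omega$ of the nonexpansive mapping

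$$Q=\Pi_C(I-\lambda_1A_1)\cdots\Pi_C(I-\lambda_NA_N).\tag{1.2}$$

The explicit method proposed there is

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\Pi_C(\alpha_nF+I-\alpha_nB)Qx_n,\tag{1.3}$$

with strongly positive operators $B$ and $F$. No rate is given. We ask how small the residual $\|x-Qx\|$ can be made with $n$ evaluations. Two facts are known.

(I) For a nonexpansive mapping with a fixed point in any normed space, Halpern's iteration has residual $O(1/n)$; see Sabach and Shtern [5] and Contreras and Cominetti [6].

(II) In an infinite-dimensional Hilbert space, no deterministic method has a better order, even for $N=1$, $C=E$, and an affine mapping; see Nemirovsky [7] and Park and Ryu [8]. Jang and Ryu [9] recently showed that access to higher derivatives does not help for nonexpansive mappings either.

Since $L_p[0,1]$ contains a Hilbert space isometrically, one might expect $1/n$ to be optimal there too. We prove the following for $E=L_p(\mu)$, $2<p<\infty$.

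(a) If $C$ and the $A_i$ are affine, a minimal residual method has rate $O(n^{-(2-2/p)})$. The constant does not depend on $\mu$, so the bound also holds in $\ell_p$ and uniformly in all finite dimensions (Theorem 3.3).

(b) Suppose that $\mu$ is nonatomic and that the $A_i$ are inverse-strongly accretive on all of $E$, with $(1-2/p)$-Hölder derivatives. Then a strongly convergent algorithm attains the same rate up to logarithmic factors, if operations with $\Pi_C$ are not counted (Theorem 3.6).

(c) In infinite dimensions, no deterministic method improves the order in (a) or the exponent in (b) (Theorem 3.7).

(d) In infinite dimensions, linear iterations with prescribed coefficients cannot improve on $1/n$, even for affine data (Theorem 3.8).

We know of no earlier bound of better order than $1/n$ for the classes in (a) and (b). The source of the gain is Lemma 2.6: a linear inverse-strongly accretive operator on $L_p$ that is nearly degenerate in one direction is small apart from a part of controlled rank.

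Several techniques are borrowed. The averaging in Lemma 2.5 is related to arguments of Benyamini and Lin [10] and Martín et al. [11] for compact and narrow operators. The method in (a) is the $L_p$ version of GMRES [12], and its analysis through small monic polynomials follows an idea developed by Nevanlinna [13]. The inner loop in (b) is modelled on Nemirovski's conceptual prox-method [14], and (c) uses a resisting oracle as in [7, 8].

## 2. Preliminaries

From now on $E=L_p(\mu)$ is real and $2<p<\infty$. We put

$$\theta=1-\frac2p,\qquad \nu=\frac{\theta}{1+\theta}=\frac{p-2}{2p-2}<\frac12,\qquad \psi(t)=|t|^{p-2}t.$$

Then $j(u)=\|u\|^{2-p}\psi(u)$ for $u\ne0$. The letter $c$ stands for positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, $N$, the step sizes, and the constants of inverse-strong accretivity.

A mapping $A$ is *$\gamma$-inverse-strongly accretive*, where $\gamma>0$, if

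$$\langle Ax-Ay,j(x-y)\rangle\ge\gamma\|Ax-Ay\|^2$$

on its domain. Such a mapping is $1/\gamma$-Lipschitz. We use the standard characterization of the sunny nonexpansive retraction [1, Lemma 2.2]:

$$\langle x-\Pi_Cx,\,j(y-\Pi_Cx)\rangle\le0,\qquad x\in E,\ y\in C.\tag{2.1}$$

For a bounded linear operator $L$ on $E$, let

$$m(L)=\inf\{\langle Lu,j(u)\rangle:\|u\|=1\}.$$

We call $L$ *accretive* if $m(L)\ge0$. Differentiating $\|e^{-tL}u\|^2$ gives

$$\|e^{-tL}\|\le e^{-m(L)t},\qquad t\ge0.\tag{2.2}$$

A real operator keeps its norm on complex $L_p$, because $\|f+ig\|^p$ is a constant multiple of $\int_0^{2\pi}\|f\cos t+g\sin t\|^p\,dt$.

The approximation number $s_k(L)$ is the distance from $L$ to the operators of rank less than $k$. The entropy number $\varepsilon_k(L)$ is the infimum of those $r$ for which $2^{k-1}$ balls of radius $r$ cover the image of the unit ball.

Four known results are needed.

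**Lemma 2.1** (see [15]). *For $x,y\in E$,*

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+(p-1)\|y\|^2.$$

The constant $p-1$ is the best one, so the step size condition of [1] reads

$$0<\lambda_i<\frac{2\gamma_i}{p-1},\qquad i=1,\dots,N.\tag{2.3}$$

It makes every $I-\lambda_iA_i$ nonexpansive.

**Lemma 2.2** (see [16]). *The range of a linear projection of norm one on $L_p(\mu)$ is linearly isometric to a space $L_p(\mu')$.*

**Lemma 2.3** (see [17]). *For every $\alpha>0$ there is $c_\alpha$ such that every bounded operator $L$ between Banach spaces satisfies*

$$n^\alpha\varepsilon_n(L)\le c_\alpha\max_{1\le k\le n}k^\alpha s_k(L),\qquad n\ge1.$$

**Lemma 2.4** (see [18]). *Let $Q$ be a nonexpansive self-mapping of a closed convex subset $C$ of a uniformly smooth space. Suppose that $Q$ has a fixed point, and let $x_0\in C$. Then the solution of $z_\sigma=\sigma x_0+(1-\sigma)Qz_\sigma$ converges in norm to a fixed point of $Q$ as $\sigma\to0^+$.*

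The next lemma says that an accretive operator is controlled by its action on the pieces of any partition. It fails for $p=2$.

**Lemma 2.5.** *Let $L$ be a bounded linear accretive operator on $E$. Let $S_1,\dots,S_l$ be disjoint measurable sets, and let $P$ be multiplication by the indicator of their union. Suppose that $\|Lv\|\le\beta\|v\|$ whenever $v$ is supported in a single $S_i$. Then $\|PLP\|\le c\beta$, where $c$ depends only on $p$.*

*Proof.* There is a finitely valued random pair $(\xi,\eta)$ with

$$\xi\eta=0,\qquad \mathbb E\xi=\mathbb E\psi(\eta)=1,\qquad \mathbb E\psi(\xi)=\mathbb E\eta=0.$$

To obtain it, give the points $(-2,0),(1,0),(0,2),(0,-1)$ probabilities proportional to $1,2^{p-1},1,2$, and rescale the two coordinates. This is possible because $2^{p-1}>2$.

Let $f,g$ be unit vectors in the range of $P$, with restrictions $f_i,g_i$ to $S_i$. Take independent copies $(\xi_i,\eta_i)$, and put $u_i=\xi_if_i+\eta_ig_i$ and $u=\sum u_i$. Since $\xi_i\eta_i=0$,

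$$\mathbb Eu_i=f_i,\qquad \mathbb E\psi(u_i)=\psi(g_i),\qquad \mathbb E\|u\|^p=\mathbb E|\xi|^p+\mathbb E|\eta|^p.$$

Accretivity, independence, and Hölder's inequality give

$$\begin{aligned}0\le\mathbb E\langle Lu,\psi(u)\rangle&=\langle Lf,\psi(g)\rangle+\sum_i\big(\mathbb E\langle Lu_i,\psi(u_i)\rangle-\langle Lf_i,\psi(g_i)\rangle\big)\\&\le\langle Lf,\psi(g)\rangle+\beta\,(\mathbb E\|u\|^p+1).\end{aligned}$$

The infimum of $\langle Lf,\psi(g)\rangle$ over all such $f,g$ is $-\|PLP\|$. ∎

**Lemma 2.6.** *Let $L:E\to E$ be linear and $\gamma$-inverse-strongly accretive. Then*

$$s_k(L)\le c\,\big(k^{-\theta}+m(L)^\nu\big),\qquad k\ge1,\tag{2.4}$$

*where $c$ depends only on $p$ and $\gamma$. If $\mu$ is nonatomic, then*

$$\|L\|\le c\,m(L)^\nu.\tag{2.5}$$

*Proof.* Replacing $L$ by $\gamma L$, we may assume that $\gamma=1$, so that $\|L\|\le1$. Let $0<\delta\le1/2$ satisfy $\delta^{2p-2}>m(L)$. Choose a unit vector $u$ with $\langle Lu,\psi(u)\rangle\le\delta^{2p-2}$.

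Let $S$ be a set with $\|u1_S\|\le\delta$, and let $v$ be supported in $S$ with $\|v\|=\delta$. Then $\|u\pm v\|\ge1/2$. The function $\psi(u\pm v)-\psi(u)$ is supported in $S$, so its norm in $E^*$ is at most $(2^{p-1}+1)\delta^{p-1}$. Add the two inequalities

$$\|u\pm v\|^{p-2}\|L(u\pm v)\|^2\le\langle L(u\pm v),\psi(u\pm v)\rangle.$$

The terms $\pm\langle Lv,\psi(u)\rangle$ cancel. Hence $t=\max_\pm\|L(u\pm v)\|$ satisfies

$$2^{2-p}t^2\le2\delta^{2p-2}+c\,\delta^{p-1}t.$$

It follows that $\|Lv\|\le t\le c\delta^{p-1}$. By homogeneity,

$$\|Lv\|\le c\,\delta^{p-2}\|v\|\quad\text{for every $v$ supported in $S$}.\tag{2.6}$$

The probability measure $|u|^p\,d\mu$ has fewer than $\delta^{-p}$ atoms of mass greater than $\delta^p$. We take them inside $\{u\ne0\}$, so that each supports a one-dimensional subspace of $E$. The complement of these atoms splits into finitely many sets of mass at most $\delta^p$. Let $P$ be multiplication by the indicator of this complement.

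By (2.6) and Lemma 2.5, $\|PLP\|\le c\delta^{p-2}$. The operator

$$L-PLP=(I-P)L+PL(I-P)$$

has rank less than $2\delta^{-p}$, and it vanishes if $\mu$ is nonatomic.

For (2.4), let $\delta$ decrease to $\max\{(2/k)^{1/p},m(L)^{1/(2p-2)}\}$. For (2.5), let it decrease to $m(L)^{1/(2p-2)}$. If the limiting value is at least $1/2$, the estimate follows instead from $\|L\|\le1$. ∎

The lower bounds will use the following operators.

**Lemma 2.7.** *Let $S$ be a linear operator on $E$ with $\|S\|\le1$. Let $0<\delta\le1$, $\gamma>0$, and $\kappa=2^{-p-1}/(p\gamma)$. Then*

$$L_{\delta,S}=\kappa\,\delta^{p-2}\big((1+\delta^p)I-S\big)$$

*is $\gamma$-inverse-strongly accretive.*

*Proof.* Let $\|u\|=1$ and $w=u-Su$. Convexity and Clarkson's inequality give

$$1-\frac p2\langle w,j(u)\rangle\le\Big\|\frac{u+Su}2\Big\|^p\le1-\Big\|\frac w2\Big\|^p.$$

Thus $\langle w,j(u)\rangle\ge4\gamma\kappa\|w\|^p$. Put $t=\max\{\delta,\|w\|\}$. Since $4\gamma\kappa\le1$,

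$$\gamma\|L_{\delta,S}u\|^2\le4\gamma\kappa^2\delta^{2p-4}t^2\le4\gamma\kappa^2\delta^{p-2}t^p\le\langle L_{\delta,S}u,j(u)\rangle.\qquad∎$$

The last lemma converts an entropy estimate into approximation by Krylov subspaces.

**Lemma 2.8.** *Let $L$ be a bounded linear accretive operator on $E$ with $\varepsilon_n(L)<\beta$, and put $\rho=8e\beta$. For $v\in E$, let $X_n=\operatorname{span}\{v,Lv,\dots,L^{n-1}v\}$. Then*

$$\operatorname{dist}(e^{-tL}v,X_n)\le e^{2\rho t-n}\|v\|,\qquad t\ge0.$$

*Proof.* We first show that

$$d:=\operatorname{dist}(L^nv,X_n)\le(8\beta)^n\|v\|.\tag{2.7}$$

If $v,\dots,L^nv$ are linearly dependent, then $d=0$. Otherwise, identify their span with $\mathbb R^{n+1}$ through the coefficients $(t_0,\dots,t_n)$. Let $U$ be its unit ball, let $U_i=U\cap\{t_i=0\}$, and write $|\cdot|$ for Lebesgue measure of the appropriate dimension.

On $U$ we have $|t_n|\le1/d$. By Brunn's theorem, $U_n$ is the largest of the sections parallel to it. Moreover, $U$ contains the double cone over $U_0$ with vertices $\pm v/\|v\|$. Therefore

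$$\frac{2|U_0|}{(n+1)\|v\|}\le|U|\le\frac{2|U_n|}{d}.$$

The operator $L$ shifts coordinates, so it maps $\{t_n=0\}$ onto $\{t_0=0\}$ and preserves measure. The set $LU_n$ is covered by $2^n$ balls of radius $\beta$ in $E$, and hence by $2^n$ translates of $2\beta U_0$. Thus $|U_n|\le(4\beta)^n|U_0|$. Since $n+1\le2^n$, (2.7) follows.

So there is a monic polynomial $q$ of degree $n$ with $\|q(L)v\|\le e^{-n}\rho^n\|v\|$. Pass to complex $L_p$. Let $z_1,\dots,z_k$ be the zeros of $q$ with real part at least $-\rho$, listed with multiplicity. Put $v_0=v$ and $v_i=(L-z_i)v_{i-1}$. For each remaining zero $z$, (2.2) gives $\|(L-z)^{-1}\|\le1/\rho$. Dividing out these factors, we get

$$\|v_k\|\le e^{-n}\rho^k\|v\|.$$

Let $d_i(t)$ be the distance from $e^{-tL}v_i$ to the complex span of $X_n$. This span contains $v_0,\dots,v_{k-1}$. The identity

$$e^{-tL}v_{i-1}=e^{-tz_i}v_{i-1}-\int_0^te^{-(t-s)z_i}e^{-sL}v_i\,ds$$

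therefore yields

$$e^{-\rho t}d_{i-1}(t)\le\int_0^te^{-\rho s}d_i(s)\,ds.$$

Since $d_k(t)\le\|v_k\|$, we obtain

$$d_0(t)\le e^{\rho t}\frac{t^k}{k!}\|v_k\|\le e^{2\rho t-n}\|v\|.$$

Taking real parts gives the assertion. ∎

## 3. Main Results

The standing assumptions are those of [1]: $C$ is a sunny nonexpansive retract of $E=L_p(\mu)$, each $A_i$ is $\gamma_i$-inverse-strongly accretive, and (2.3) holds. We fix $x_0\in C$ and assume that some $x^*\in\Omega$ satisfies $\|x_0-x^*\|\le R$. The intermediate points in the evaluation of $Qx$ are denoted by

$$x^{(N)}=x,\qquad x^{(i-1)}=\Pi_C\big(x^{(i)}-\lambda_iA_ix^{(i)}\big),\qquad x^{(0)}=Qx.$$

Each of them is a nonexpansive function of $x$.

**Algorithm 3.1.** Suppose that $C=x_0+Y$ for a closed subspace $Y$ and that every $A_i:C\to E$ is affine. Let $L:Y\to Y$ be the linear part of $I-Q$, and put

$$r_0=x_0-Qx_0,\qquad X_n=\operatorname{span}\{r_0,Lr_0,\dots,L^{n-1}r_0\}.$$

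Take for $x_n$ any minimizer of $\|x-Qx\|$ over $x_0+X_n$.

*Remark 3.2.* For this $C$, condition (2.1) says that $\langle x-\Pi_Cx,j(u)\rangle=0$ for all $u\in Y$. These linear equations determine $\Pi_Cx\in C$ uniquely. Hence $\Pi_C$ and $Q$ are affine. The linear part $P$ of $\Pi_C$ is a contractive projection onto $Y$, and

$$\langle Pv,j(u)\rangle=\langle v,j(u)\rangle,\qquad v\in E,\ u\in Y.\tag{3.1}$$

The vectors $r_0,\dots,L^nr_0$ are obtained from $n+1$ evaluations of $Q$. After that, finding $x_n$ is a convex problem in $n$ real variables and needs no further evaluation.

**Theorem 3.3.** *Let $\mu$ be any measure, let $2<p<\infty$, and let $C$ and $A_1,\dots,A_N$ be affine. Under the standing assumptions, Algorithm 3.1 satisfies*

$$\|x_n-Qx_n\|\le c\,R\,n^{-(2-2/p)},\qquad n\ge1,$$

*where $c$ depends only on $p$, $N$, and the ratios $\lambda_i/\gamma_i$.*

*Proof.* We may assume that $Y\ne\{0\}$. The argument has three parts.

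(I) *The operator $L$ is inverse-strongly accretive.* For $x,y\in C$, put $u_i=x^{(i)}-y^{(i)}$ and

$$w_i=u_i-u_{i-1}=\lambda_iP\big(A_ix^{(i)}-A_iy^{(i)}\big).$$

By (3.1) and $\|P\|\le1$, we have $\langle w_i,j(u_i)\rangle\ge(\gamma_i/\lambda_i)\|w_i\|^2$. Lemma 2.1 gives

$$\|u_{i-1}\|^2\le\|u_i\|^2-b_i\|w_i\|^2,\qquad b_i=\frac{2\gamma_i}{\lambda_i}-(p-1)>0.$$

For $u=x-y$ we have $Lu=\sum w_i$. By convexity and the Cauchy–Schwarz inequality,

$$2\langle Lu,j(u)\rangle\ge\|u\|^2-\|u-Lu\|^2\ge\sum_i b_i\|w_i\|^2\ge\Big(\sum_i b_i^{-1}\Big)^{-1}\|Lu\|^2.$$

(II) *A comparison point.* By Lemma 2.2, the results of Section 2 apply on $Y$. Write $m=m(L)$. By (2.4) and Lemma 2.3 with $\alpha=\theta$,

$$\varepsilon_n(L)<\beta:=c\,(n^{-\theta}+m^\nu).$$

Put $\rho=8e\beta$ and $\tau=n/(8\rho)$, and define

$$x(t)=x_0-\int_0^te^{-sL}r_0\,ds=x^*+e^{-tL}(x_0-x^*),\qquad \bar x=\frac1\tau\int_\tau^{2\tau}x(t)\,dt.$$

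Lemma 2.8 shows that $\operatorname{dist}(\bar x,x_0+X_n)\le2\tau e^{-n/2}\|r_0\|$. Also,

$$\bar x-Q\bar x=L(\bar x-x^*)=\frac1\tau\big(e^{-\tau L}-e^{-2\tau L}\big)(x_0-x^*).$$

Using (2.2), $\|L\|\le c$, and the minimality of $x_n$, we get

$$\|x_n-Qx_n\|\le\frac{2R}\tau e^{-m\tau}+cR\,\tau e^{-n/2}.\tag{3.2}$$

(III) *Estimate of (3.2).* Since $\tau\le cn^{1+\theta}$, the second term is at most $cRn^{-1-\theta}$. If $m^\nu\le n^{-\theta}$, then $\tau\ge cn^{1+\theta}$, and the first term has the same bound. Otherwise $\tau m^\nu\ge cn$. Since $e^{-t}\le t^{-\theta}$ for $t>0$, we then have

$$\frac1\tau e^{-m\tau}\le\tau^{-1-\theta}m^{-\theta}=(\tau m^\nu)^{-1-\theta}\le cn^{-1-\theta}.$$

Finally, $1+\theta=2-2/p$. ∎

For nonlinear data we take long implicit steps. Each one is computed by repeatedly freezing the values of the $A_i$.

**Algorithm 3.4.** Given $x_{k-1}$, where $k\ge1$, put

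$$\sigma=2^{-k},\qquad T=T_k=\sigma x_0+(1-\sigma)Q,\qquad x=x_{k-1}.$$

As long as $\|x-Tx\|>\sigma^2$, perform the following update.

(1) For each $h\in\{1,2,4,\dots,2^k\}$, produce a candidate as follows. For $a\in E^N$, let $y_0(a),\dots,y_N(a)$ solve

$$y_{i-1}=\Pi_C(y_i-a_i)\quad(1\le i\le N),\qquad (1+h)y_N=x+h\big(\sigma x_0+(1-\sigma)y_0\big).\tag{3.3}$$

Start from $a=(\lambda_iA_ix^{(i)})_{i=1}^N$ and replace $a$ by $(\lambda_iA_iy_i(a))_{i=1}^N$, $k$ times in succession. The candidate is $y_N(a)$ for the final $a$.

(2) Add $Tx$ to the candidates, and replace $x$ by a candidate $z$ with the least value of $\|z-Tz\|$.

When $\|x-Tx\|\le\sigma^2$, set $x_k=x$.

*Remark 3.5.* In (3.3), $y_N$ is the fixed point of a contraction of $C$, so the solution exists and is unique. The equations involve $\Pi_C$ but none of the $A_i$. We regard $C$ as known, take (3.3) as solved exactly, and count only evaluations of the $A_i$. With the norm $\|a\|=\sum\|a_i\|$, subtracting two copies of (3.3) gives

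$$\|y_N(a)-y_N(a')\|\le h\|a-a'\|,\qquad \|y_i(a)-y_i(a')\|\le2h\|a-a'\|.\tag{3.4}$$

**Theorem 3.6.** *Let $\mu$ be nonatomic and $2<p<\infty$. In addition to the standing assumptions, let each $A_i$ be defined, $\gamma_i$-inverse-strongly accretive, and Fréchet differentiable on all of $E$, with*

$$\|A_i'(x)-A_i'(y)\|\le M\|x-y\|^{1-2/p},\qquad x,y\in E.\tag{3.5}$$

*Then the sequence of Algorithm 3.4 is well defined and converges in norm to a point of $\Omega$. It satisfies*

$$\|x_k-Qx_k\|\le(2R+3)\,2^{-k},$$

*and computing $x_1,\dots,x_k$ takes at most $c\,k^3\,2^{kp/(2p-2)}$ evaluations of the $A_i$. Here $c$ may also depend on $R$ and $M$. In particular, residual $\varepsilon$ is reached with $O\big(\varepsilon^{-p/(2p-2)}\log^3(1/\varepsilon)\big)$ evaluations.*

Since the $A_i'$ are bounded, (3.5) holds whenever they are Lipschitz.

*Proof.* In this proof the constants may depend on $R$ and $M$.

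(I) *Bounds between the stages.* Suppose that $\|x_k-T_kx_k\|\le\sigma^2$ with $\sigma=2^{-k}$. This holds for $k=0$, with $T_0\equiv x_0$. Then

$$\|x_k-x^*\|\le\sigma^2+\sigma R+(1-\sigma)\|x_k-x^*\|.$$

Hence $\|x_k-x^*\|\le R+1$ and $\|Qx_k-x_0\|\le2R+1$. With $D=2R+3$, it follows that

$$\|x_k-Qx_k\|\le D2^{-k},\qquad \|x_k-T_{k+1}x_k\|\le D2^{-k-1}.$$

Because $Tx$ is a candidate, every update multiplies $r:=\|x-Tx\|$ by at most $1-\sigma$. Thus every stage ends, and $r\le D\sigma$ throughout it.

(II) *Local estimates.* Every $A_i'(z)$ is linear and $\gamma_i$-inverse-strongly accretive. Lemma 2.1, (2.3), and (2.5) give

$$\|I-\lambda_iA_i'(z)\|^2\le1-\lambda_i\Big(2-\frac{(p-1)\lambda_i}{\gamma_i}\Big)m(A_i'(z))\le1-c\|A_i'(z)\|^{1/\nu}.\tag{3.6}$$

Fix the current point $x$, and put

$$\beta=\sigma^\nu+\max_i\|\lambda_iA_i'(x^{(i)})\|.$$

Let $V_i$ be the closed ball with center $x^{(i)}$ and radius $2D\sigma^{1-\nu}$. Since $(1-\nu)\theta=\nu$, condition (3.5) shows that $\lambda_iA_i'$ differs on $V_i$ from its value at the center by at most $c_0\sigma^\nu$. Hence $\lambda_iA_i$ is $c_1\beta$-Lipschitz on $V_i$, where $c_1=1+c_0$. We claim that

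$$\|Tx-Ty\|\le(1-c_2\beta^{1/\nu})\|x-y\|,\qquad y\in V_N.\tag{3.7}$$

If $\beta\le2c_1\sigma^\nu$, this follows from the factor $1-\sigma$ in $T$. Otherwise, for some $i$ we have $\|\lambda_iA_i'\|\ge\beta/2$ everywhere on $V_i$. The segment from $x^{(i)}$ to $y^{(i)}$ lies in $V_i$. Applying (3.6) along it gives (3.7), since the other factors of $Q$ are nonexpansive.

(III) *Every update multiplies $r$ by at most $1-c\sigma^{1-\nu}$.* By (I), it suffices to treat small $\sigma$. If $16Nc_1\beta>1$, the assertion follows from (3.7) with $y=Tx$. Otherwise, one of the values of $h$ satisfies

$$\frac1{16}\le Nc_1\beta h\le\frac18,\qquad 1\le h\le\sigma^{-\nu}.$$

Let $y$ be the unique solution of $(1+h)y=x+hTy$. Then

$$(1+h)\|y-x\|\le h\|Ty-Tx\|+hr.$$

This first gives $\|y-x\|\le hr$, so that $y\in V_N$. Together with (3.7), it then gives

$$\|y-Ty\|=\frac{\|y-x\|}h\le\frac r{1+c_2h\beta^{1/\nu}}\le(1-c_3\sigma^{1-\nu})\,r,\tag{3.8}$$

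because $h\beta^{1/\nu}\ge c\beta^{1/\nu-1}\ge c\sigma^{1-\nu}$.

It remains to compare $y$ with the candidate for this $h$. Put $a^*=(\lambda_iA_iy^{(i)})_{i=1}^N$, so that $y_i(a^*)=y^{(i)}$. The starting value of $a$ satisfies

$$\|a-a^*\|\le Nc_1\beta hr\le r/8.$$

Whenever $\|a-a^*\|\le r/8$, (3.4) gives $\|y_i(a)-x^{(i)}\|\le2hr$, so $y_i(a)\in V_i$. The next value $a^+$ therefore satisfies

$$\|a^+-a^*\|\le2hNc_1\beta\|a-a^*\|\le\tfrac14\|a-a^*\|.$$

After $k$ repetitions, the candidate $z$ satisfies $\|z-y\|\le h\sigma^2r/8$. By (3.8),

$$\|z-Tz\|\le(1-c_3\sigma^{1-\nu}+\sigma^{2-\nu})\,r,$$

which proves the assertion for small $\sigma$.

(IV) *Cost and convergence.* By (I) and (III), stage $k$ has at most $ck\,2^{k(1-\nu)}$ updates. Each uses at most $ck^2$ evaluations, and $1-\nu=p/(2p-2)$. Summing over the stages gives the stated cost.

The fixed point $z_\sigma$ of the contraction $T_k$ satisfies $\|x_k-z_\sigma\|\le\|x_k-T_kx_k\|/\sigma\le\sigma$. Norm convergence now follows from Lemma 2.4. ∎

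We turn to lower bounds. A *deterministic method with $n$ evaluations* knows $E$, $C$, $x_0$, $R$, and the $\lambda_i,\gamma_i$. It evaluates $Q$ or one of the $A_i$ at $n$ points and then returns a point. Each of its choices may be an arbitrary function of the previous answers.

**Theorem 3.7.** *Let $2<p<\infty$, $\dim E\ge(n+1)(n+2)$, and $C=E$. For every deterministic method with $n$ evaluations, there are affine mappings $A_1,\dots,A_N$ satisfying the standing assumptions for which the returned point $z$ obeys*

$$\|z-Qz\|\ge\frac{\lambda_1}{2^{p+1}e\,p\,\gamma_1}\,R\,(n+1)^{-(2-2/p)}.$$

*Proof.* After a translation, $x_0=0$. Take $A_i=0$ for $i\ge2$, so that $Q=I-\lambda_1A_1$. Put $l=n+1$ and $\omega=1+1/l$. Choose disjoint measurable sets $I_1,\dots,I_l$ with $\dim L_p(I_k)>l$. For unit vectors $e_k$ supported in $I_k$, put $f_k=j(e_k)$ and

$$Sx=\sum_{k=1}^{l-1}\langle x,f_k\rangle e_{k+1},\qquad A_1x=\kappa\,l^{-\theta}\big(\omega x-Sx-Rl^{-1/p}e_1\big),$$

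where $\kappa=2^{-p-1}/(p\gamma_1)$. The supports are disjoint, so $\|S\|\le1$. By Lemma 2.7 with $\delta^p=1/l$, the mapping $A_1$ is $\gamma_1$-inverse-strongly accretive. It vanishes at

$$x^*=Rl^{-1/p}\sum_{k=1}^l\omega^{-k}e_k,\qquad\text{and}\qquad\|x^*\|\le R.$$

We choose the $e_k$ while the method runs. Let $z_1,\dots,z_n$ be its evaluation points, and let $z_l=z$. Once $z_k$ is known, choose a unit functional $f_k\in E^*$, supported in $I_k$, that annihilates $z_1,\dots,z_k$. Put $e_k=\psi^{-1}(f_k)$. With this rule, $A_1z_k$ depends only on $e_1,\dots,e_k$. Later choices therefore do not change earlier answers.

Let $f=\sum_{k=1}^l\omega^{k-1}f_k$. Then $\|f\|\le e\,l^{1-1/p}$, and telescoping gives

$$\langle\omega z-Sz,f\rangle=\omega^l\langle z,f_l\rangle=0.$$

Hence $|\langle A_1z,f\rangle|=\kappa R\,l^{-\theta-1/p}$, and so $\|A_1z\|\ge\kappa e^{-1}R\,l^{-1-\theta}$. ∎

Both of our algorithms choose their coefficients from the computed values. This is necessary. Consider an iteration

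$$x_{k+1}=x_0+\sum_{i=0}^kt_{ki}\,(Qx_i-x_i)\tag{3.9}$$

whose real coefficients may depend on $n$, $p$, $R$, and the $\lambda_i,\gamma_i$, but not otherwise on the mappings. This form covers the Mann and Halpern iterations and their inertial variants. It also covers (1.3) with $C=E$, $x_0=0$, $B=2I$, and $F=I$.

**Theorem 3.8.** *Let $2<p<\infty$, let $E$ be infinite-dimensional, and let $C=E$. For every $n\ge1$ and every iteration (3.9), there are affine mappings satisfying the standing assumptions for which*

$$\|x_n-Qx_n\|\ge cR/n.$$

*Proof.* Take $A_i=0$ for $i\ge2$ and $A_1x=L_{\delta,S}(x-x^*)$, with $\gamma=\gamma_1$ in Lemma 2.7. Here

$$Sx=\sum_{k\ge1}\langle x,j(e_{k+1})\rangle e_k$$

for a sequence of disjointly supported unit vectors $e_k$. Then $\|S\|\le1$, and every point of the open unit disc is an eigenvalue of $S$ on complex $L_p$.

By induction in (3.9),

$$x_n-Qx_n=\varphi(\lambda_1L_{\delta,S})(x_0-x^*)$$

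for a fixed polynomial $\varphi$ of degree at most $n+1$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Let $\varepsilon R$ be the supremum of the residual over $0<\delta\le1$ and $\|x_0-x^*\|\le R$. It suffices to prove that $\varepsilon\ge c/n$.

The polynomial $g(z)=\varphi(\lambda_1\kappa z)$ satisfies $|g|\le\varepsilon$ on each disc

$$|z-t-t^\nu|\le t^\nu,\qquad t=\delta^{2p-2}\in(0,1].\tag{3.10}$$

In particular, $\varepsilon>0$. For a sufficiently small $r\in(0,1)$, depending only on $p$, these discs cover all $z$ with $0<|z|\le r$ and $\operatorname{Re}z\ge|z|^{4/3}$. Indeed, take $t=\operatorname{Re}z/2$. Since $\nu<1/2$,

$$|z-t|^2\le|z|^2\le(2t)^{3/2}\le2t^{1+\nu},$$

which implies (3.10). From the disc with $t=1$ and the maximum principle for $g(z)/(z-2)^{n+1}$ outside it, we also get $|g|\le3^{n+1}\varepsilon$ on $|z|\le1$.

On the set $G=\{z:|z|<r,\ \operatorname{Re}z<|z|^{4/3}\}$, consider the harmonic function

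$$H(z)=\operatorname{Re}\big(w-4w^{4/3}\big),\qquad w=-z,$$

with the principal branch of the power. For small $r$ it is positive on $\overline G\setminus\{0\}$:

- If $|\arg w|\le3\pi/8$, then $H\ge|w|\cos(3\pi/8)-4|w|^{4/3}>0$.
- If $3\pi/8<|\arg w|<\pi/2$, then $\operatorname{Re}w>0$ and $\operatorname{Re}w^{4/3}<0$.
- If $\pi/2\le|\arg w|<\pi$, then $H\ge-|w|^{4/3}+2|w|^{4/3}>0$.

Thus $H$ has a positive minimum on $\overline G\cap\{|z|=r\}$. On the rest of $\partial G$ we have $|g|\le\varepsilon$ and $H\ge0$. It follows that $\log(|g|/\varepsilon)\le cnH$ on $\partial G$, and by subharmonicity on $G$.

Since $H(z)\le5|z|$, we conclude that $|g|\le c\varepsilon$ on the whole disc $|z|\le r/n$. Cauchy's estimate gives $\lambda_1\kappa=|g'(0)|\le cn\varepsilon$. ∎

*Remark 3.9.* The examples in Theorem 3.7 satisfy (3.5) with $M=0$. Hence, in infinite dimensions, the order in Theorem 3.3 is exact, and the cost in Theorem 3.6 is optimal among deterministic methods up to the factor $\log^3(1/\varepsilon)$. We have not determined the optimal rate for nonlinear mappings without (3.5), or for nonlinear mappings on $\ell_p$. There it lies between $n^{-(2-2/p)}$ and $n^{-1}$.
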